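\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\DE}{\mathrm{DE}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}

\title{The Exact Price of Achieving Non-Discrimination in Two Phases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A non-discriminatory predictor can be built around an ordinary learner in two phases: modify the training data, then tweak the predictions. Zhang, Wu and Wu bounded the discrimination of this framework and left its accuracy open. We determine how close any two-phase method can come to the error of the best non-discriminatory classifier in the learner's hypothesis space. There are two results: (1) with two groups and one deployed classifier, the optimal approximation factor is exactly $2$; and (2) with arbitrarily many groups and $k$ deployed classifiers, it is exactly $1+2(k-1)^{k-1}/k^{k}$. Both lower bounds hold for methods that know the population, modify the data arbitrarily, and retrain a number of times that is exponential in the VC dimension. Both are attained by modifying only the labels, the first with a single training run. In comparison, the original combination of Massaging and RandomFlip has a factor between $5$ and $8$, depending on the group sizes. The second result rests on a sharp inequality for the convex hull of $k$ random points in the plane.
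\end{abstract}

\section{Introduction}
Discrimination can be removed from a classifier before, during or after training. Pre-process methods change the data \cite{kc09,kc12}, in-process methods change the optimization problem \cite{zafar}, and post-process methods change the predictions \cite{hardt}. The first and the last kind leave the learner untouched, which makes them easy to adopt. Zhang, Wu and Wu \cite{zww} showed that cleaning the data does not suffice, and combined the two kinds into a \emph{two-phase framework} whose discrimination in prediction is provably small. A constant predictor has no discrimination either, so the value of the framework depends on how much accuracy it keeps. Their theory does not address this.

Other work answers neighboring questions. When Bayes-optimal scores or classifiers can be learned, pre-processing and post-processing lose nothing \cite{xian,zeng}. For equalized odds, Woodworth et al.\ \cite{wood} showed that correcting an error minimizer can be far worse than using the best fair hypothesis. Their examples train once, on unmodified data. Agarwal et al.\ \cite{agarwal} match the best fair hypothesis of any class by retraining repeatedly and deploying a mixture of all the trained classifiers. Cotter et al.\ \cite{cotter} shrink such a mixture to one more classifier than there are constraints, a number that grows with the number of groups. They also show that no single Lagrangian minimizer need be feasible, which leaves open whether other training sets would help. To our knowledge, no lower bound covering all modifications of the data was known, and neither was the optimal guarantee for a given number of deployed classifiers.

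We settle both questions. Throughout, let
\begin{equation}\label{eq:rho}
\kappa_k=\max_{0\le\theta\le1}\theta(1-\theta)^{k-1}=\frac{(k-1)^{k-1}}{k^k},\qquad \rho_k=1+2\kappa_k ,
\end{equation}
so that $\rho_1=3$, $\rho_2=3/2$, $\rho_3=35/27$, and $\rho_k-1\sim 2/(ek)$. We prove that (1) in the setting of \cite{zww}, with two groups and one classifier, twice the optimal error is achievable and unavoidable; and (2) with $k$ classifiers, $\rho_k$ times the optimal error is achievable for every number of groups, and no smaller factor is. Thus eight classifiers come within $10\%$ of the optimal error, however many groups there are. Zhang et al.\ advise modifying only labels so that their discrimination bound applies. Our results show that this restriction costs nothing in the worst-case factor.

\section{Problem Formulation}

\subsection{Notations and Preliminaries}
An individual has a protected attribute $C$ with $m$ values, called groups, other attributes $\mathbf Z$, and a label $L\in\{0,1\}$. The population is $\cM$, and $\cD$ is a sample from it. A \emph{classifier} maps $(c,\mathbf z)$ to $\{0,1\}$. A \emph{predictor} $g$ maps it to $[0,1]$, the probability of a positive decision. Write
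\[
p_c=P(C=c),\qquad r_c(g)=\E[g\mid C=c],\qquad e_c(g)=\E\big[|g-L|\;\big|\;C=c\big],
\]
\[
\err(g)=\sum_c p_ce_c(g),\qquad \DE(g)=\max_c r_c(g)-\min_c r_c(g).
\]
We call $r_c(g)$ the \emph{rate} of $g$ in group $c$, and we add the subscript $\cM$ or $\cD$ when the distribution needs to be named. For two groups, $\DE_{\cM}(h)$ is the absolute value of the causal discrimination in prediction of \cite[Proposition 3]{zww}. All our examples meet the causal assumptions made there: $C$ has no parent, $\mathbf Z$ is drawn given $C$, and $L$ is a function of both.

The rate of $g$ in group $c$ can be moved to any $t\in[0,1]$ by mixing $g$ with the constant $0$ or the constant $1$. We call this \emph{flipping}. It is the operation used by RandomFlip \cite{zww}. All decisions move in the same direction, so the result $g'$ satisfies
\begin{equation}\label{eq:flip}
e_c(g')\le e_c(g)+|t-r_c(g)|.
\end{equation}

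\subsection{Model Two-Phase Methods}
A \emph{learner} for a hypothesis space $\cH$ receives finitely many weighted records $(c,\mathbf z,l)$ and returns some $h\in\cH$ of least weighted error. We allow labels $l\in[0,1]$, which stand for a positive and a negative copy of the record with relative weights $l$ and $1-l$. For a threshold $\tau\ge0$ that some member of $\cH$ meets, the benchmark is
\[
\OPT=\inf\{\err(f): f\in\cH,\ \DE(f)\le\tau\}.
\]

\begin{definition}[Two-Phase Method]
A two-phase method with $k$ classifiers is a randomized procedure that accesses $\cH$ only through the learner.
\begin{enumerate}
\item It calls the learner on datasets of its choice, each of which may depend on the earlier answers.
\item It selects $k$ of the answers $h_1,\dots,h_k$ and deploys a predictor \emph{derived} from them, that is, $g(c,\mathbf z)=\phi(c,h_1(c,\mathbf z),\dots,h_k(c,\mathbf z))$ for some function $\phi$ with values in $[0,1]$.
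\end{enumerate}
\end{definition}

The first phase covers relabeling, reweighing, resampling, changing attributes in the training data, and synthetic data. The second uses the derived predictors of \cite{hardt}, and covers flipping, mixing and voting. The method implemented in \cite{zww} has $m=2$ and $k=1$. We say that a method has \emph{factor} $\rho$ if, for every distribution, $\cH$ and $\tau$, it achieves $\DE(g)\le\tau$ and $\E\,\err(g)\le\rho\cdot\OPT$, up to sampling and optimization terms that our theorems state explicitly.

\begin{problem}[Bound Error in Prediction]
Find a factor that no two-phase method with $k$ classifiers can beat with subexponentially many calls.
\end{problem}

\begin{problem}[Reduce Error in Prediction]
Attain that factor with few calls, modifying only the labels.
\end{problem}

\section{Bound Error in Prediction}

\subsection{Error of Massaging and RandomFlip}
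We begin with the method implemented in \cite{zww}, at $\tau=0$. Massaging \cite{kc09,kc12} changes equally many labels in the two groups until their label rates agree. It selects these labels with a separate ranker, which does not depend on $\cH$. After training, RandomFlip moves the rate of the classifier in each group to the common label rate. We ignore rounding.

\begin{proposition}\label{prop:msg}
Let $p_0\ge p_1$ be the shares of the two groups in $\cD$. On $\cD$, the worst-case factor of Massaging followed by RandomFlip is $2+6p_0$. Training on the unmodified data and then flipping optimally has factor at most $3$, for every $m$ and $\tau$.
\end{proposition}

\begin{proof}
Let $f$ attain $\OPT$, let $\Delta$ be the gap between the label rates, and write $\|\cdot\|$ for the mean absolute value on $\cD$. Since $e_0(f)+e_1(f)\ge\Delta$, we have $\OPT\ge p_1\Delta$. The massaged labels satisfy $\|L^*-L\|=2p_0p_1\Delta\le2p_0\OPT$. Hence the trained classifier has $\|h-L^*\|\le\|f-L^*\|\le(1+2p_0)\OPT$. Flipping adds at most $\|h-L^*\|$ to the error, so the total is at most $(2p_0+2(1+2p_0))\OPT$.

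For tightness, take distinct records with label rates $\frac12+\Delta$ in group $0$ and $\frac12$ in group $1$. Obtain $f$ from $L$ by accepting mass $p_1\Delta$ of unmassaged negatives in group $1$. Then $\DE(f)=0$ and $\err(f)=p_1\Delta$. Obtain $h$ from $L^*$ by rejecting mass $w$ of unmassaged positives in group $0$, where $w$ is just below $\|f-L^*\|=(1+2p_0)p_1\Delta$. For $\cH=\{f,h\}$ the learner returns $h$. RandomFlip then accepts mass $w$ from the rejected records of group $0$, of which a fraction $1-O(\Delta)$ are negative. The final error is $2p_0p_1\Delta+(2-O(\Delta))w$. Let $\Delta\to0$.

On unmodified data, $\err(h)\le\OPT$. Flipping $h$ to the rates of $f$ adds at most $\|h-f\|\le2\OPT$. The optimal flipping, which a linear program finds, is no worse.
\end{proof}

Removing the discrimination from the data in this way therefore makes the worst case worse. We next ask what the best first phase could achieve.

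\subsection{Hard Populations}
The learner minimizes an affine function, so it never strictly prefers an average of hypotheses to all of them. We construct non-discriminatory classifiers that have the same average as a set of classifiers that are expensive to repair.

\begin{definition}[Gadget]
A gadget is a finite population with classifiers $d_1,\dots,d_M$, called decoys, and $f_1,\dots,f_M$, such that:
\begin{enumerate}
\item group $0$ has probability $\frac12$ and label rate $\frac12$, and all $2M$ classifiers are correct on it;
\item every $f_i$ has rate $\frac12$ in every group, and all of them have the same error $e^*>0$;
\item $\sum_i d_i=\sum_i f_i$ at every point.
\end{enumerate}
Its $k$-ratio is the least value of $\err(g)/e^*$ over the predictors $g$ that are derived from $k$ decoys and have rate $\frac12$ in every group.
\end{definition}

If the $k$-ratio is at least $\rho$, then every $g$ derived from $k$ decoys satisfies
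\begin{equation}\label{eq:gadget}
\err(g)\ge\rho e^*-\DE(g)/2 .
\end{equation}
To see this, replace $g$ by one of its decoys on group $0$, which saves error at least $\frac12|r_0(g)-\frac12|$. Then flip the other groups to rate $\frac12$. By Eq.~\eqref{eq:flip}, this costs at most $\frac12(|r_0(g)-\frac12|+\DE(g))$.

\begin{proposition}\label{prop:gadget}
For every $\varepsilon>0$ there is a gadget with two groups and $1$-ratio at least $2-\varepsilon$. For every $k$ there is also a gadget with $k$-ratio at least $\rho_k-\varepsilon$.
\end{proposition}

\begin{proof}
Every group consists of $2n$ equally likely points, where $n$ is large. Suppose that a decoy accepts $n-j$ points of a group, all positive, and that $M$ of the $n+j$ rejected points are positive. Among the predictors derived from it with rate $\frac12$, the best accepts the whole first set and a fraction $j/(n+j)$ of the second. Its expected number of mistakes is
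\begin{equation}\label{eq:mistakes}
M+j-\frac{2Mj}{n+j}\ \longrightarrow\ M+j\qquad(n\to\infty).
\end{equation}

\emph{Two groups.} Group $1$ has $n$ positives, including $u_1,u_2$, and $n$ negatives, including $v_1,v_2$. The decoy $d_1$ errs exactly on $u_1,u_2$, the decoy $d_2$ errs exactly on $v_1,v_2$, and $f_i$ errs exactly on $u_i,v_i$. This is a gadget. By Eq.~\eqref{eq:mistakes} with $M=j=2$, repairing $d_1$ leaves $4-o(1)$ mistakes. The same holds for $d_2$ by symmetry, while each $f_i$ makes two.

\emph{Many groups.} Fix $1\le j\le M-k$. Besides group $0$, there is one group for each $j$-element set $J\subset\mathbb Z_M$, and these groups are equally likely. Each has $n+M-j$ positives, of which $M$ are special and indexed by $\mathbb Z_M$. In group $J$, the decoy $d_i$ is correct if $i\in J$, and otherwise errs exactly on all the special points. The classifier $f_i$ errs exactly on the special points $i+1,\dots,i+M-j$, so its rate is $\frac12$. Every special point is rejected by $M-j$ decoys and by $M-j$ of the $f_i$. Hence this is a gadget.

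A predictor of rate $\frac12$ makes at least $M-j$ mistakes in every group $J$. If $J$ avoids the indices of the selected decoys, these decoys coincide on the group and Eq.~\eqref{eq:mistakes} applies. As $n\to\infty$, the $k$-ratio is therefore at least
\begin{equation}\label{eq:ratio}
1+\frac{2j}{M-j}\cdot\frac{\binom{M-k}{j}}{\binom Mj}-o(1)
=1+\frac{2j}{M}\prod_{i=1}^{k-1}\frac{M-j-i}{M-i}-o(1).
\end{equation}
Take $j=M-1$ if $k=1$ and $M=kj$ otherwise. In both cases the right side approaches $\rho_k$ as $M\to\infty$.
\end{proof}

\subsection{Bounding All Two-Phase Methods}
In a single gadget, a method could obtain $f_i$ by using it as the training labels. To prevent this, we take $N$ equally likely copies of the gadget and make the copy index part of $\mathbf Z$. The groups stay the same. Let $\cH_0$ consist of all classifiers that agree with one fixed decoy on all but at most $t$ copies, where the decoy may be any of $d_1,\dots,d_M$. Let $f$ be the random classifier that uses an independent uniform choice among $f_1,\dots,f_M$ on each copy. We always have $\DE(f)=0$ and $\err(f)=e^*$.

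\begin{proposition}\label{prop:hide}
Let $1\le t\le N$. For every fixed dataset, the probability that $f$ has strictly smaller weighted error than all members of $\cH_0$ is at most $2\exp(-t^2/(2M^4N))$.
\end{proposition}

\begin{proof}
The weighted error is a sum over the copies $i$ of affine functions $\ell_i$ of the classifier on that copy. Subtract constants so that $\min_j\ell_i(f_j)=0$. Let $\Lambda_i$ be the value of $\ell_i$ at $f$, and let $\nu_i=\E\Lambda_i$. The $\Lambda_i$ are independent, with $0\le\Lambda_i\le M\nu_i$ and $P(\Lambda_i\ge\nu_i)\ge1/M$. Let $I$ index the $t$ largest $\nu_i$, and put $\nu=\min_{i\in I}\nu_i$.

Consider the classifier that uses the best of $f_1,\dots,f_M$ on each copy in $I$ and uses $d_j$ elsewhere. It lies in $\cH_0$. By the third property of a gadget, its weighted error averaged over $j$ is $\sum_{i\notin I}\nu_i$. So the event in question implies
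\[
\sum_{i\in I}\Lambda_i<\sum_{i\notin I}(\nu_i-\Lambda_i).
\]
This is impossible if $\nu=0$. Otherwise, either fewer than $t/(2M)$ indices in $I$ have $\Lambda_i\ge\nu$, or the right side exceeds $\nu t/(2M)$. Each term on the right has mean zero and ranges over an interval of length at most $M\nu$. Hoeffding's inequality \cite{hoeffding} bounds the two probabilities by $\exp(-t/(2M^2))$ and $\exp(-t^2/(2M^4N))$. The second bound is the larger.
\end{proof}

\begin{theorem}\label{thm:lower}
Fix $k\ge1$ and $0<\varepsilon<1$. There are constants $m$ and $e^*,\tau_0,\gamma>0$ such that, for all large $N$, some population with $m$ groups and $O(N)$ points has the following property. Consider any two-phase method with $k$ classifiers that is given this population and makes at most $\exp(\gamma N)$ calls. There are a hypothesis space of VC dimension $\Theta(N)$, containing a classifier with discrimination $0$ and error $e^*$, and a learner for it, such that with probability at least $1-2\exp(-\gamma N)$,
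\[
\DE(g)>\tau_0\qquad\text{or}\qquad \err(g)\ge(\rho_k-\varepsilon)e^* .
\]
For $k=1$ the statement also holds with $m=2$ and with $2$ in place of $\rho_k$.
\end{theorem}

\begin{proof}
Let $\rho$ be the claimed factor, and take a gadget of $k$-ratio at least $\rho-\varepsilon/2$. Put
\[
\tau_0=\varepsilon e^*/2,\qquad\delta=\varepsilon e^*/(8k),\qquad t=\lfloor\delta N\rfloor\ge\delta N/2,\qquad\gamma=\delta^2/(16M^4).
\]
Let $\cH=\cH_0\cup\{f\}$. It shatters $t$ points and its domain has $O(N)$ points. The learner breaks ties by a fixed order on $\cH_0$, and leaves $\cH_0$ only when $f$ is strictly better.

Fix the random choices of the method and run it against $\cH_0$. The datasets it submits do not depend on $f$. By Proposition~\ref{prop:hide} and a union bound, the run against $\cH$ is identical except with probability $2\exp(-\gamma N)$ over $f$. By averaging, the same bound holds for some fixed $f$ over the random choices of the method.

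When the runs agree, $g$ is derived from $k$ members of $\cH_0$. Replace each of them by its decoy and keep $\phi$. The resulting predictor $g'$ differs from $g$ on at most a fraction $k\delta$ of each group. If $\DE(g)\le\tau_0$, then $\DE(g')\le\tau_0+2k\delta$, and Eq.~\eqref{eq:gadget} gives
\[
\err(g)\ge\err(g')-k\delta\ge(\rho-\varepsilon/2)e^*-\tau_0/2-2k\delta=(\rho-\varepsilon)e^*.\qedhere
\]
\end{proof}

The constants $e^*$ and $\tau_0$ do not shrink with $N$, and the method already knows the population. More training data therefore cannot close the gap.

\section{Reduce Error in Prediction}
We now match both lower bounds. We work on $\cD$ and pass to $\cM$ at the end. For $s\in[-1,1]^m$, let $\cD^s$ be the dataset in which every label $l$ in group $c$ is replaced by $(1+2l-s_c)/4\in[0,1]$. Nothing else is changed. For $h\in\{0,1\}$ and $l\in[0,1]$ we have $|h-l|=l+h(1-2l)$. Hence on $\cD^s$ the learner minimizes
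\begin{equation}\label{eq:tilt}
\err(h)+\sum_c p_cs_cr_c(h).
\end{equation}
This is a Lagrangian of the kind used in \cite{agarwal}, expressed through labels.

\subsection{Two Groups and One Training Run}
Algorithm~\ref{alg:one} does not try to make the data non-discriminatory. It tilts the labels in a random direction, in the spirit of the perturbed objectives of \cite{kv}.

\begin{algorithm}[h]
\DontPrintSemicolon
Draw $w_1,w_2$ independently and uniformly from $[0,1]$, and put $w=(w_1-w_2)/(w_1+w_2)$.\;
Train $h$ on $\cD^s$, where $s_0=wp_1/p_0$ and $s_1=-w$.\;
Flip $h$ in group $1$ by the least amount that makes the discrimination at most $\tau$.\;
\caption{Two groups with $p_0\ge p_1$.}\label{alg:one}
\end{algorithm}

\begin{theorem}\label{thm:two}
On $\cD$, the output of Algorithm~\ref{alg:one} satisfies $\DE(g)\le\tau$ and $\E\,\err(g)\le2\,\OPT$.
\end{theorem}

\begin{proof}
Put $u(h)=p_1\big[(r_0(h)-r_0(L))-(r_1(h)-r_1(L))\big]$, where $r_c(L)$ is the label rate. Then $|u(h)|\le p_1(e_0(h)+e_1(h))\le\err(h)$. So $X=(\err+u)/2$ and $Y=(\err-u)/2$ are nonnegative functions on $\cH$. By Eq.~\eqref{eq:tilt} the learner minimizes $\err+wu$, or equivalently $w_1X+w_2Y$. Let $f$ attain $\OPT$, and put $a=X(f)$ and $b=Y(f)$. Since $f$ meets the threshold, flipping costs at most $|u(h)-u(f)|$. Thus
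\[
\err(g)\le \err(h)+|u(h)-u(f)|=a+b+2\max\{X(h)-a,\,Y(h)-b\}.
\]
Fix $w_2$, and let $V(w_1)=\min_{h'\in\cH}\,[w_1(X(h')-a)+w_2(Y(h')-b)]$. This function is concave and piecewise linear, and its derivative is $X(h)-a$ outside a finite set. Also $V\le0$ and $V(0)\ge-w_2b$. Therefore
\[
\int_0^1(X(h)-a)_+\,dw_1=\max_{[0,1]}V-V(0)\le w_2b .
\]
It follows that $\E(X(h)-a)_+\le b/2$, and symmetrically $\E(Y(h)-b)_+\le a/2$. Hence $\E\,\err(g)\le2(a+b)=2\,\OPT$.
\end{proof}

\subsection{A Sharp Inequality for $k$ Random Points}
For many groups, we will sample $k$ classifiers from a good mixture. Simply averaging them, as in Maurey's sampling argument \cite{pisier}, gives an additive loss of order $1/\sqrt k$. We instead let every group choose its own convex combination of the same $k$ classifiers. Within a group, a classifier is described by its false negatives and false positives, so the analysis takes place in the plane. We first need a bound on the best of several independent gains.

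\begin{proposition}\label{prop:select}
Let $(G,W)$ be a finitely supported nonnegative random pair with $\E W=1$. Suppose that $(W+K')G\le K$ and $K'G<K$ for constants $K>0$ and $K'\ge0$. Put $\bar G=\E[WG]$ and $\theta=\bar G/(K-K'\bar G)$. Then $\theta\le1$, and for $n\ge0$ independent copies,
\[
\E\max\{0,G_1,\dots,G_n\}\ge\bar G\big(1-(1-\theta)^n\big).
\]
\end{proposition}

\begin{proof}
Assume $\bar G>0$. The function $\psi(x)=x/(K-K'x)$ is increasing and convex on $[0,\max G]$, and $W\psi(G)\le1$. Mark each copy independently with probability $W\psi(G)$. Under the law with density $W$, Jensen's inequality gives $\E[W\psi(G)]\ge\psi(\bar G)=\theta$. Under the same law, $G$ and $\psi(G)$ have nonnegative covariance, so $\E[W\psi(G)G]\ge\bar G\,\E[W\psi(G)]$. Thus a copy is marked with probability at least $\theta$, and a marked copy has expected gain at least $\bar G$. Take the first marked copy, if there is one.
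\end{proof}

The next proposition is the main technical step. Its proof pairs points on opposite sides of a line, with weight equal to the sum of their distances from it. This weighting is borrowed from the classical representation of a centered law as a mixture of two-point laws (see Hall's embedding in \cite{obloj}).

\begin{proposition}\label{prop:key}
Let $(X,Y)$ be a finitely supported random point of $[0,\infty)^2$ with mean $(a,b)$. For $k$ independent copies, let
\[
F=\min_{\lambda}\ \max\Big\{\sum_i\lambda_iX_i-a,\ \sum_i\lambda_iY_i-b\Big\},
\]
where $\lambda$ ranges over probability vectors. Then $\E F\le\kappa_k(a+b)$.
\end{proposition}

For $k\ge2$, equality holds when $Y=0$ and $X$ is a Bernoulli variable of mean $1-1/k$.

\begin{proof}
Write $\kappa=\kappa_k$ and $D=(X-a)-(Y-b)$. If $k=1$, then $F\le X_1+Y_1$. If $D\equiv0$, then $F\le X_1-a$. Both cases are done, so let $k\ge2$ and let $D$ take both signs. By continuity we may assume that $X,Y>0$ and $D\ne0$ at every atom: add a small constant to both coordinates, and then increase $X$ slightly at one atom where $D>0$. Let $A=\{D>0\}$, $B=\{D<0\}$ and $q=P(A)$. Denote the two conditional laws by $P_A$ and $P_B$.

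\medskip\noindent\emph{Reduction to two atoms on each side.}
Put $\Delta=a-b$. The quantity $\Phi=F+b\ge0$ is the minimum of $\max\{x-\Delta,y\}$ over the convex hull of the sample. We must show that
\begin{equation}\label{eq:goal}
\E\Phi-(1+2\kappa)b-\kappa\Delta\le0 .
\end{equation}
The minimized function is affine on each side of the line $x-y=\Delta$. So the minimum is attained at a sample point, or at the point where a segment between two sample points crosses this line. In either case at most one point of $A$ is used. Condition on which samples lie in $A$, say $n\ge1$ of them, and on the values of the others. Then $\Phi$ is the minimum of a fixed nonnegative function $\varphi$ over $n$ independent draws from $P_A$. Its mean $\int_0^\infty P_A(\varphi>t)^n\,dt$ is convex in $P_A$.

Now fix $q$ and $P_B$, and vary $P_A$ over the laws on the same atoms with the same mean of $X-Y$. Then $\Delta$ is constant and $b$ is affine in $P_A$, so the left side of Eq.~\eqref{eq:goal} is convex. It is largest at a vertex of this polytope of laws, and a vertex has at most two atoms. Repeating the argument for $P_B$, we may assume that each side has at most two atoms.

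\medskip\noindent\emph{Crossing values.}
For $z=(x,y)\in A$, write $\xi=x-a$, $\eta=y-b$ and $\alpha=\xi-\eta>0$. For $z'=(x',y')\in B$, write $\xi'=x'-a$, $\eta'=y'-b$ and $\beta=\eta'-\xi'>0$. Expectations involving these symbols are over independent $z\sim P_A$ and $z'\sim P_B$, and bars on them denote their means. Since $\E D=0$, we can put $\mu=q\bar\alpha=(1-q)\bar\beta$. Define
\[
\chi(z,z')=\frac{\beta\xi+\alpha\xi'}{\alpha+\beta}=\frac{\beta\eta+\alpha\eta'}{\alpha+\beta}.
\]
We have $F\le\xi$ if $z$ is in the sample, $F\le\eta'$ if $z'$ is, and $F\le\chi(z,z')$ if both are. Moreover,
\begin{equation}\label{eq:gains}
\xi-\chi=\frac{\alpha(x-x')}{\alpha+\beta},\qquad \eta'-\chi=\frac{\beta(y'-y)}{\alpha+\beta}.
\end{equation}
There is a unique real $\sigma$ for which $\sigma(X-a)+(1-\sigma)(Y-b)$ has mean zero on $A$. It then has mean zero on $B$ too. Call its values $v$ at $z$ and $v'$ at $z'$. Then
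\begin{equation}\label{eq:null}
\chi=\frac{\beta v+\alpha v'}{\alpha+\beta},\qquad\text{and hence}\qquad\E[(\alpha+\beta)\chi]=0 .
\end{equation}

\medskip\noindent\emph{Case 1: $\E[v'/(\bar\alpha+\beta)]\le0$.}
Nonnegativity of $X$ and $Y$ gives $q\bar\xi\le(1-q)a$ and $(1-q)\bar\eta'\le qb$. So the event that all samples lie in $A$ contributes at most $q^k\bar\xi\le\kappa a$ to $\E F$.

Outside this event, condition on the number $n\le k-1$ of samples in $A$ and on the first sample $z'$ in $B$. The latter has law $P_B$ for every $n$. Put
\[
\omega=\frac{\beta}{\bar\alpha+\beta},\qquad \chi_0=\chi(\bar z,z')=\eta'-\omega(y'-\bar y)=\frac{\bar\alpha v'}{\bar\alpha+\beta}.
\]
By assumption, $\E\chi_0\le0$. If $y'\le\bar y$, then $F\le\eta'\le\chi_0$. If $y'>\bar y$, apply Proposition~\ref{prop:select} to the samples in $A$, with
\[
G=(\eta'-\chi)_+,\qquad W=\frac{\alpha+\beta}{\bar\alpha+\beta},\qquad K=\omega y',\qquad K'=0 .
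\]
By Eq.~\eqref{eq:gains}, $WG=\omega(y'-y)_+\le K$ and $\bar G\ge\omega(y'-\bar y)$. The bound of the proposition increases with $\bar G$, so
\[
\E[F\mid n,z']\le\chi_0+\omega(y'-\bar y)(\bar y/y')^n .
\]
Sum the last term over $n$ with the weights $\binom kn q^n(1-q)^{k-n}$. With $\theta=q(y'-\bar y)/y'$, the sum is at most
\[
\omega(y'-\bar y)(1-\theta)^k=\frac{\omega}{q}\,\theta(1-\theta)^{k-1}\,y'(1-\theta)
\le\frac{\kappa}{q}\,\omega\big(q\bar y+(1-q)y'\big)
=\frac\kappa q\big(\omega\bar y+(1-q)(\eta'-\chi_0)\big).
\]
The final expression is nonnegative for every $z'$, so we may also add it when $y'\le\bar y$. Jensen's inequality gives $\E\omega\le\bar\beta/(\bar\alpha+\bar\beta)=q$. Also $q\bar y+(1-q)\bar\eta'=qb$. Averaging over $z'$, we obtain
\[
\E F\le\kappa a+\kappa b+\Big(1-q^k-\frac{\kappa(1-q)}{q}\Big)\E\chi_0 .
\]
If the coefficient of $\E\chi_0$ is nonnegative, we are done. If it is negative, we use only $F\le\eta'$, which gives
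\[
\E F\le\kappa a+(1-q^k)\frac{qb}{1-q}\le\kappa a+\kappa b .
\]

\medskip\noindent\emph{Case 2: $\E[v/(\alpha+\bar\beta)]\le0$.} This is Case 1 with $X$ and $Y$ exchanged.

\medskip\noindent\emph{Case 3: both expectations are positive.}
Now $P_A$ has exactly two atoms, and $\E v=0$. So $\E[v\varphi(\alpha)]$ is a fixed multiple of the difference between the values of $\varphi(\alpha)$ at the two atoms. It is positive for the decreasing function $1/(\alpha+\bar\beta)$, and hence nonpositive for every increasing function. The same holds on $B$. Therefore
\begin{equation}\label{eq:sign}
\E[\alpha\beta\chi]=\E\Big[v\,\frac{\alpha\beta^2}{\alpha+\beta}\Big]+\E\Big[v'\,\frac{\alpha^2\beta}{\alpha+\beta}\Big]\le0 .
\end{equation}
Condition on the first sample being $z\in A$. For each of the other $k-1$ samples, put $G=(\xi-\chi(z,z'))_+$ and $W=\beta/\mu$ if it is a point $z'\in B$, and put $G=W=0$ if it lies in $A$. By Eq.~\eqref{eq:gains}, Proposition~\ref{prop:select} applies with $K=\alpha x/\mu$ and $K'=\alpha/\mu$. For its $\theta$ we have $\bar G(1-\theta)^{k-1}\le\kappa(K-K'\bar G)$. Hence
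\[
\E[F\mid z]\le\xi-\bar G+\frac{\kappa\alpha}{\mu}\,(a+\xi-\bar G).
\]
We also have $\xi-\bar G\le(1-q)\,\E_{z'}[\beta\chi]/\mu$. So the event that the first sample lies in $A$ contributes at most
\[
\kappa a+\frac{q(1-q)}{\mu}\Big(\E[\beta\chi]+\frac\kappa\mu\E[\alpha\beta\chi]\Big)
\]
to $\E F$. By symmetry, the other event contributes at most the same expression with $b$ in place of $a$ and $\E[\alpha\chi]$ in place of $\E[\beta\chi]$. By Eq.~\eqref{eq:null} and Eq.~\eqref{eq:sign}, the two contributions sum to at most $\kappa(a+b)$.
\end{proof}

\subsection{Many Groups and $k$ Classifiers}
Let $R=\{t\in[0,1]^m:\max_ct_c-\min_ct_c\le\tau\}$ be the convex set of permitted rates, and write $\langle s,t\rangle=\sum_cp_cs_ct_c$. The first phase of Algorithm~\ref{alg:k} is a variant of the reduction of \cite{agarwal}, using online gradient steps \cite{zinkevich}. The new part is the second phase.

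\begin{algorithm}[h]
\DontPrintSemicolon
Set $s^1=0$. For $i=1,\dots,T$, train $h_i$ on $\cD^{s^i}$, choose $t^i\in R$ maximizing $\langle s^i,t^i\rangle$, and let $s^{i+1}$ be $s^i+(r(h_i)-t^i)/\sqrt T$ clipped to $[-1,1]^m$. Let $\bar h$ and $\bar t$ be the averages of the $h_i$ and of the $t^i$.\;
Draw $k$ classifiers independently and uniformly from $h_1,\dots,h_T$. In each group $c$, take the convex combination $g_c$ of them that minimizes $e_c(g_c)+|r_c(g_c)-r_c(\bar h)|$, and flip it to rate $\bar t_c$.\;
\caption{Any number of groups and $k$ classifiers.}\label{alg:k}
\end{algorithm}

\begin{theorem}\label{thm:k}
On $\cD$, for every number of groups, the output of Algorithm~\ref{alg:k} satisfies $\DE(g)\le\tau$ and
\[
\E\,\err(g)\le\rho_k\big(\OPT+1/\sqrt T\big).
\]
\end{theorem}

\begin{proof}
The vector of rates of $g$ is $\bar t\in R$, so $\DE(g)\le\tau$. Let $f$ attain $\OPT$, and put $u^i=r(h_i)-t^i$. By Eq.~\eqref{eq:tilt} and since $r(f)\in R$,
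\[
\err(h_i)+\langle s^i,u^i\rangle\le\err(f)+\langle s^i,r(f)-t^i\rangle\le\OPT .
\]
In the norm of this inner product, every vector of $[-1,1]^m$ has length at most $1$, and clipping does not increase the distance to any $s\in[-1,1]^m$. Hence
\[
\langle s-s^i,u^i\rangle\le\frac{\sqrt T}2\big(\|s-s^i\|^2-\|s-s^{i+1}\|^2\big)+\frac1{2\sqrt T}.
\]
Add the two inequalities, average over $i$, and let $s_c$ be the sign of $r_c(\bar h)-\bar t_c$. This gives
\begin{equation}\label{eq:mix}
\err(\bar h)+\sum_cp_c|r_c(\bar h)-\bar t_c|\le\OPT+1/\sqrt T .
\end{equation}

Fix a group $c$. Let $X$ and $Y$ be the fractions of the group that are false negatives and false positives of a uniformly drawn $h_i$, and let $a,b$ be their means. The error in the group is $X+Y$, and the rate is the label rate plus $Y-X$. So the minimum in the second phase equals $a+b+2F$, with $F$ as in Proposition~\ref{prop:key}. Its expectation is at most $\rho_k(a+b)=\rho_ke_c(\bar h)$. By Eq.~\eqref{eq:flip},
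\[
\E\,e_c(g)\le\rho_ke_c(\bar h)+|r_c(\bar h)-\bar t_c| .
\]
Sum over the groups with the weights $p_c$ and apply Eq.~\eqref{eq:mix}.
\end{proof}

Finally, we pass from the training data to prediction. Suppose that, with $h$ ranging over $\cH$ and the two constant classifiers,
\[
\max_c\sup_h|r_{c,\cM}(h)-r_{c,\cD}(h)|\le\zeta,\qquad
\sum_c\sup_h\big|P_{\cM}(C=c,h\ne L)-P_{\cD}(C=c,h\ne L)\big|\le\zeta .
\]
By uniform convergence for VC classes \cite[Theorem 6.8]{ssbd}, this holds with probability at least $1-\delta$ for $\zeta=O\big(\sqrt{(d+\log(m/\delta))/n_{\min}}\big)$. Here $d$ is the VC dimension of $\cH$, and $n_{\min}$ is the size of the smallest group in $\cD$.

\begin{corollary}
On this event, running either algorithm with the threshold $\tau+2\zeta$ gives $\DE_{\cM}(g)\le\tau+4\zeta$. Let $\OPT_{\cM}$ be the population benchmark at threshold $\tau$. Then $\E\,\err_{\cM}(g)$ is at most $2\,\OPT_{\cM}+3\zeta$ for Algorithm~\ref{alg:one}, and at most $\rho_k\OPT_{\cM}+4\zeta+3/\sqrt T$ for Algorithm~\ref{alg:k}.
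\end{corollary}

\begin{proof}
Every $f\in\cH$ with $\DE_{\cM}(f)\le\tau$ meets the threshold $\tau+2\zeta$ on $\cD$. So the benchmark on $\cD$ is at most $\OPT_{\cM}+\zeta$. In each group, $g$ is a convex combination of members of $\cH$ and constants. Its rates and its error therefore differ by at most $\zeta$ between $\cD$ and $\cM$. Apply Theorems~\ref{thm:two} and~\ref{thm:k}, and use $\rho_k\le3$.
\end{proof}

\section{Comparison of the Factors}
Table~\ref{tab} collects the worst-case factors proved above. The two rows with a fixed number $m>2$ of groups follow from the proof of Theorem~\ref{thm:lower}, using Eq.~\eqref{eq:ratio} with $(M,j)=(m-1,m-2)$ and $(M,j)=(2k-1,1)$ respectively.

\begin{table}[h]
\centering
\caption{Error relative to the best non-discriminatory hypothesis.}\label{tab}
\begin{tabular}{|l|c|c|c|}
\hline
Method & Groups & Classifiers & Worst-case factor\\ \hline
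Massaging and RandomFlip \cite{zww} & $2$ & $1$ & $2+6p_0\in[5,8)$\\
Best two-phase method & $2$ & $1$ & $2$\\
Best two-phase method & $m\ge3$ & $1$ & between $3-\frac{2}{m-1}$ and $3$\\
Best two-phase method & $2k$ & $k\ge2$ & between $1+\frac1{2k-1}$ and $\rho_k$\\
Best two-phase method & unbounded & $k$ & $\rho_k=1+2(k-1)^{k-1}/k^k$\\ \hline
\end{tabular}
\end{table}

With two groups and one classifier, a single training run already achieves everything that subexponentially many runs can. With many groups and one classifier, modifying the data cannot improve the worst case at all, since Proposition~\ref{prop:msg} attains $\rho_1=3$ without it. Deploying a second classifier halves that factor.

\section{Conclusions}
We determined how accurate the two-phase framework can be made. The optimal factor is (1) $2$ for two groups and one classifier, and (2) $1+2(k-1)^{k-1}/k^k$ for arbitrarily many groups and $k$ classifiers. Modifying labels suffices for both, and beating either takes exponentially many training runs. The upper bounds hold in expectation for every threshold, and assume a learner that minimizes the training error. The lower bounds concern small thresholds, worst-case hypothesis spaces, and tweaks that see predicted labels rather than real-valued scores. The exact factor for a fixed number $m\ge3$ of groups and $k<m$ classifiers remains open.

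\begin{thebibliography}{99}\small
\bibitem{agarwal} A.~Agarwal, A.~Beygelzimer, M.~Dud\'ik, J.~Langford, and H.~Wallach. A reductions approach to fair classification. In \emph{ICML}, 2018.
\bibitem{cotter} A.~Cotter, H.~Jiang, and K.~Sridharan. Two-player games for efficient non-convex constrained optimization. In \emph{ALT}, 2019.
\bibitem{hardt} M.~Hardt, E.~Price, and N.~Srebro. Equality of opportunity in supervised learning. In \emph{NIPS}, 2016.
\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.
\bibitem{kv} A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{Journal of Computer and System Sciences}, 71:291--307, 2005.
\bibitem{kc09} F.~Kamiran and T.~Calders. Classifying without discriminating. In \emph{International Conference on Computer, Control and Communication}, 2009.
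\bibitem{kc12} F.~Kamiran and T.~Calders. Data preprocessing techniques for classification without discrimination. \emph{Knowledge and Information Systems}, 33:1--33, 2012.
\bibitem{obloj} J.~Ob\l\'oj. The Skorokhod embedding problem and its offspring. \emph{Probability Surveys}, 1, 2004.
\bibitem{pisier} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--1981.
\bibitem{ssbd} S.~Shalev-Shwartz and S.~Ben-David. \emph{Understanding Machine Learning}. Cambridge University Press, 2014.
\bibitem{wood} B.~Woodworth, S.~Gunasekar, M.~I.~Ohannessian, and N.~Srebro. Learning non-discriminatory predictors. In \emph{COLT}, 2017.
\bibitem{xian} R.~Xian, L.~Yin, and H.~Zhao. Fair and optimal classification via post-processing. In \emph{ICML}, 2023.
\bibitem{zafar} M.~B.~Zafar, I.~Valera, M.~Gomez Rodriguez, and K.~P.~Gummadi. Fairness constraints: Mechanisms for fair classification. In \emph{AISTATS}, 2017.
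\bibitem{zeng} X.~Zeng, K.~Jiang, G.~Cheng, and E.~Dobriban. Bayes-optimal fair classification with linear disparity constraints via pre-, in-, and post-processing. arXiv:2402.02817, 2024.
\bibitem{zww} L.~Zhang, Y.~Wu, and X.~Wu. Achieving non-discrimination in prediction. In \emph{IJCAI}, 2018. arXiv:1703.00060.
\bibitem{zinkevich} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.
\end{thebibliography}

\end{document}
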